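# Fixed Tuning Curves Attain the Shannon Limit for Tracking Many Independent Gauss–Markov Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient coding of a time-varying stimulus is usually taken to require temporal filtering or recurrent interactions, which remove the predictable part of the signal. We show that neither is needed when a population jointly encodes a large number of independent, identically distributed Gauss–Markov features. In this limit, independent Poisson neurons whose bounded firing rates are fixed functions of the present stimulus attain the smallest causal mean squared error possible for any spiking network of the same size and range of rates. The optimum is explicit, and for any fixed number of features such populations stay bounded away from it. The result follows from a coding theorem for features that are stationary diffusions with Lipschitz drift and additive noise. Given enough features, fixed tuning curves let a causal decoder reproduce the output of any Lipschitz white-noise observation channel, provided the population's capacity per feature exceeds the channel's Shannon information rate. Under a mild mixing condition this threshold is exact. The results include large, weakly tuned populations. They are existence results: the tuning curves are random and the decoder is not computationally efficient.

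## Introduction

The efficient coding hypothesis [1] asks which neural code conveys a stimulus best with given resources. When the stimulus is correlated in time, a neuron that responds to its present value spends most of its dynamic range on what the decoder already knows. The standard remedy is predictive coding, through temporal filters [7, 21] or recurrent connections [3]. Shannon's theory suggests that the predictable part should cost nothing, but its usual codes need memory, a clock and a delay. Uncoded transmission is optimal only for specially matched sources and channels [11].

Two lines of work bear on this problem. In neuroscience, tuning curves have been studied for constant stimuli, through Fisher information [5] and random codes [2], and for moving stimuli within particular observation models [18, 22]. Rahnama Rad and Paninski [19] reduced a large, weakly tuned population to a Gaussian channel, and obtained its information rate from a Kalman filter when the tuning is linear. They also found that a weakly coupled network carries the same information as an equivalent Poisson population, and left strong coupling open.

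In information theory, the capacity of a Poisson channel is known and is unchanged by feedback [6, 13]. The information needed to track a Gauss–Markov source is also known [12, 23, 24]. In discrete time, Wyner–Ziv coding [26] supplies it with an encoder that sees only the current sample; see [9].

That last result is the closest to ours, but it requires the stimulus to stay frozen while a whole codeword is sent. A tuning curve cannot hold a sample. In continuous time the stimulus remains in a quantization cell for a random duration, and the entropy per unit time of the quantized path diverges as it is sampled more finely [17].

In this paper we show that these obstacles cost nothing asymptotically when the stimulus has many independent diffusive features. Selectivity for conjunctions of features [20] takes the place of block coding in time. This gives the Gaussian-channel information rates of [19] an operational meaning: they determine the smallest Poisson population that can reproduce the channel. For Gauss–Markov features, it solves the optimal tracking problem in the same limit, over all tuning curves and all couplings. The new result is the coding theorem, Theorem 1. The matching lower bounds follow classical arguments, which we include.

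## Coding with fixed tuning curves: the inhomogeneous Poisson case

The stimulus is $\theta_t=(X^1_t,\dots,X^d_t)$. Its *features* $X^j$ are independent copies of a stationary, square-integrable diffusion in $\mathbb R^p$,

$$dX_t=f(X_t)\,dt+\sigma\,dW_t ,$$

with $f$ Lipschitz and $\sigma\neq0$ a constant matrix. A *static population* consists of $n$ neurons that, given the stimulus, fire as independent Poisson processes with rates $\lambda_i(\theta_t)\in[\lambda_-,\lambda_+]$. Here $0\le\lambda_-<\lambda_+\le\lambda_{\max}$, with $\lambda_{\max}$ fixed throughout.

Let $\log\bar\lambda$ be the average of $\log\lambda$ over $[\lambda_-,\lambda_+]$, and put

$$\psi(\lambda)=\lambda\log(\lambda/\bar\lambda)-\lambda+\bar\lambda .$$

Then $C:=\psi(\lambda_-)=\psi(\lambda_+)$ is the capacity of one neuron [6, 13]. Since $\bar\lambda\ge\lambda_+/e$ and $\psi''\ge1/\lambda_+$,

$$\Gamma:=(\lambda_+-\lambda_-)^2/\bar\lambda\le\min(8eC,\;e\lambda_{\max}).\tag{1}$$

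For a Lipschitz map $h:\mathbb R^p\to\mathbb R^r$ with $P:=E|h(X_0)|^2>0$, consider the Gaussian channel

$$dU_t=h(X_t)\,dt+dW'_t,\qquad U_0=0,\quad t\in\mathbb R ,$$

where $W'$ is an independent Brownian motion. Duncan's theorem [8] states that the information conveyed over an interval is half the integrated causal squared error of estimating $h(X_t)$. The information rate is therefore

$$I_h=\tfrac12E\big|h(X_0)-E[h(X_0)\mid U_s,\ s\le0]\big|^2 .$$

In the intermediate regime of [19], $\lambda_\pm=\lambda(1\pm\epsilon)$ with $n\epsilon^2$ fixed, so that $nC\approx n\lambda\epsilon^2/2$. A population tuned to one feature then has a limiting sufficient statistic of the form $U$. Realizing $h$ directly in this way takes capacity at least half the total variance of $h(X_0)$, whereas $I_h$ counts only the unpredictable part.

A *decoder* maps the spikes before time $0$ to paths $\hat U^1,\dots,\hat U^d$ on $(-\infty,0]$. Its *emulation error* is the bounded-Lipschitz distance between

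$$\frac1d\sum_j\mathrm{Law}(X^j,\hat U^j)\quad\text{and}\quad\mathrm{Law}(X,U),$$

where paths carry the metric $\sum_{k\ge1}2^{-k}\min(1,\sup_{[-k,0]}|\cdot|)$. For a static population, the shifted decoder works equally well at every time.

**Theorem 1.** *Fix $X$, $h$, $\lambda_{\max}$, $\rho>I_h$ and $\eta>0$. There is a $d_0$ such that, whenever $d\ge d_0$ and $nC\ge\rho d$, some static population has a decoder with emulation error at most $\eta$.*

The threshold $d_0$ does not depend on $n$ or $\lambda_\pm$. The theorem thus covers strong tuning with $n$ proportional to $d$, as well as $n\to\infty$ in the intermediate regime with $d$ fixed and large.

The idea of the proof is to use a few features as random clocks. Each clock selects a quantizer for the remaining features, and the firing rates are a random function of all the selected outputs together. A single output lasts for a random time, but many overlap, so the total demand on the population is nearly constant. As in a convolutional code [10], one wrong output changes the whole codeword for as long as it lasts.

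**Reduction to finitely many increments**

Fix $I_h<\rho_1<\rho_2<\rho$. Divide time into *epochs* $[(k-1)\Delta,k\Delta)$ and put $Y_k=\Delta^{-1/2}(U_{k\Delta}-U_{(k-1)\Delta})$. By martingale convergence and mean-square continuity, for every small dyadic $\Delta$ there are $k_0\ge1$ and a bounded Lipschitz $F$ such that

$$\sup_{t\in\text{epoch }k}E\big|h(X_t)-F(Y_{k-k_0},\dots,Y_{k-1})\big|^2<2\rho_1 .\tag{2}$$

Take $\Delta$ small enough, and $L$ large enough, that interpolating the last $L$ increments reproduces the past of $U$ within mean distance $\eta/2$.

We work with $d+3m$ features, of which $3m$ serve as clocks and are not decoded. The number $m$ will not depend on $d$, so this affects the emulation error by $o(1)$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in $n$ and $\lambda_\pm$.

For each $\zeta\in(0,1)$ we construct an integer $K$, a random static population, and a decoder using the spikes in $[0,K\Delta]$. We also construct independent copies $(X^j,Y^j)$ of $(X,Y)$ such that the decoder's outputs satisfy, with high probability,

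$$|\hat{\mathbf Y}_k-\mathbf Y_k|\le3\sqrt{\zeta(2r+3\Delta P)d},\qquad K-L<k\le K.\tag{3}$$

Here $\mathbf Y_k=(Y^j_k)_{j\le d}\in\mathbb R^{rd}$.

This suffices. Shift time $K\Delta$ to $0$ and interpolate. For small $\zeta$ and large $d$, eq. (3) and the law of large numbers put the empirical distribution of the pairs $(X^j,\hat U^j)$ within mean distance $\eta$ of $\mathrm{Law}(X,U)$. The same then holds for some realization of the population, and convexity of the distance gives Theorem 1.

The remaining constants are fixed in the following order. Put

$$c_1=\frac{6\rho_1+4P}{\rho_2-\rho_1},\qquad c_2=k_0+c_1(k_0+1).$$

Choose $K$ large and $\beta\in(0,1)$ small so that

$$c_1\left(\frac{c_2}{\lfloor(K-L)/k_0\rfloor}+\beta\right)+7\beta\le\zeta .\tag{4}$$

Lemma 1 below then supplies constants $m,\delta,R,\mu$. Finally, divide each epoch into $B=\lceil d/\log^2d\rceil$ *bins* of length $\tau=\Delta/B$, and set

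$$N=\mu B,\qquad M=\big\lceil e^{d\Delta P/(2N)}\big\rceil,\qquad b=\sqrt{2\log M}.$$

Thus $b$ is of order $\log d$, and $N\log M=d\Delta P/2+o(d)$.

**The tuning curves**

Choose $v$ with $|\sigma^Tv|=1$. Group the values $v\cdot X^j$ of the $3m$ clock features into vectors $z^1,\dots,z^m\in\mathbb R^3$. A *slot* is a pair $s=(q,g)$, with $q\le m$ a clock and $g\in\mathbb Z^3$ a cell. The $m$ *active* slots are

$$\big(q,\ \lfloor\sqrt{\delta/\tau}\,z^q+\omega^q\rfloor\big),\qquad q=1,\dots,m,$$

where the offsets $\omega^q$ are independent and uniform on $[0,1)^3$.

Each slot has its own codebook of $M$ independent standard Gaussian vectors in $\mathbb R^{rd}$. Let $x=(h(X^j))_{j\le d}$ and $\bar x=x/|x|$, with $\bar x$ a fixed unit vector if $x=0$. The *label* of a slot is the index of its codebook vector having the largest inner product with $\bar x$. This is the quantizer used in one section of a sparse regression code [25].

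The *word* $w(\theta)$ lists the active slots and their labels. For every neuron $i$ and possible word $w$, draw $\lambda_i(w)\in\{\lambda_-,\lambda_+\}$ independently with mean $\bar\lambda$. Neuron $i$ has tuning curve $\theta\mapsto\lambda_i(w(\theta))$. This depends only on the present stimulus; the positions of epochs and bins matter only to the decoder.

**The clocks**

A *schedule* assigns one slot per clock to each of the $KB$ bins. The *true schedule* records the slots active at the left endpoints of the bins. A slot *starts* at the left endpoint $t_s$ of its first bin, and belongs to the epoch containing $t_s$.

If slot $s$ appears in $\nu(s)$ bins, define the load of bin $u$ by

$$\mathrm{load}(u)=\sum_{s\text{ appearing in }u}1/\nu(s).$$

A bin is *local* if each of its slots appears only within $R$ bins of it. A schedule is *balanced* if all its cells lie in $[-d,d]^3$ and

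$$\sum_u(\mathrm{load}(u)-\mu)_+\le\beta N .$$

Each slot contributes total load one. Hence, for a balanced schedule and any set $S$ of bins,

$$\#\{\text{slots appearing only in }S\}\le\mu|S|+\beta N .\tag{5}$$

**Lemma 1.** *There are $m,\delta,R,\mu>0$ with the following properties. With high probability the true schedule is balanced, and all but $\beta B$ bins are local and contain no change of active slot. Moreover, the measure giving mass $1/N$ to each true starting time converges weakly, in probability, to $dt/\Delta$ on $[0,K\Delta]$.*

*Proof.* The bound on the cells is immediate, since $\sqrt{\delta/\tau}=o(d)$. The other claims depend only on the increments of the clocks and on their scaled initial positions modulo one. These positions are uniform and independent of the increments.

A Brownian motion plus an adapted, almost surely square-integrable drift has a law absolutely continuous with respect to Wiener measure [15, Ch. 7]. This applies to the $3m$ clock coordinates on $[0,K\Delta]$, whose law does not depend on $d$. We may therefore assume that the clocks are Brownian motions. After rescaling, each is a two-sided Brownian motion in $\mathbb R^3$, stationary modulo $\mathbb Z^3$, and bins have length $\delta$.

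Consider the cell occupied by one clock at time zero. Let $1/V$ be the total time spent in it, and let $1/V_\delta$ be $\delta$ times the number of sampling times spent in it. By transience, both are finite and positive.

Spread unit mass uniformly over the times spent in each cell. By stationarity, the mean mass received per unit time equals the mean number of new cells per unit time (the mass-transport principle [16]). So $EV$ is the rate of new cells with positive occupation time. It is finite because a Brownian path of unit duration meets a finite mean number of cells. Similarly, $EV_\delta$ is the rate of new sampled cells, so $EV_\delta\le EV$.

The set of times spent in the closed cell is compact and has measure $1/V$. Hence $\liminf_{\delta\to0}V_\delta\ge V$. Dominated convergence gives $E(V-V_\delta)_+\to0$, and together with $EV_\delta\le EV$ this yields $V_\delta\to V$ in $L^1$.

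Choose $m$ so that the average of $m$ independent copies of $V$ is within $\beta EV/(4K)$ of its mean in $L^1$. Next choose $\delta$ so small that:

- the corresponding average for $V_\delta$ is within $\beta EV_\delta/(2K)$ of its mean;
- some clock changes cell during a given bin with probability less than $\beta/(4K)$.

Choose $R$ so that a bin fails to be local with probability less than $\beta/(4K)$, and put $\mu=m\delta EV_\delta$.

The claims now follow from the ergodic theorem. Restricting the two-sided paths to our window alters the loads and starting times of only $o_P(B)$ bins, since the visits to each cell span a finite time. ∎

**The labels**

A *pattern* is a schedule with one label for each of its slots. It specifies a word for every bin and a codebook vector $c_s$ for every slot. Associate with it the sums

$$\hat{\mathbf Y}_k=N^{-1/2}\sum_{s\in\text{epoch }k}c_s .$$

For $k>k_0$, let $\mathbf F_k\in\mathbb R^{rd}$ be obtained by applying $F$, feature by feature, to $\hat{\mathbf Y}_{k-k_0},\dots,\hat{\mathbf Y}_{k-1}$. A slot of epoch $k>k_0$ is *plausible* if

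$$c_s\cdot\mathbf F_k>\gamma b\,|\mathbf F_k|,\qquad\gamma=\sqrt{1-2\rho_1/P}.$$

If $2\rho_1\ge P$, we instead set $\gamma=0$ and call every slot plausible. In both cases, a standard Gaussian vector independent of $\mathbf F_k$ is plausible with probability at most $M^{-\gamma^2}$, and $(1-\gamma^2)P/2\le\rho_1$.

The *true pattern* gives each slot of the true schedule its label at time $t_s$. Denote its sums by $\mathbf Y^*_k$. A bin is *good* if it is local in the true schedule and $w(\theta_t)$ equals the true pattern's word throughout the bin.

**Lemma 2.** *The copies $Y^j$ can be constructed so that:*

(a) *$|\mathbf Y^*_k-\mathbf Y_k|=o_P(\sqrt d)$ for every $k\le K$;*

(b) *the true pattern has $o_P(N)$ implausible slots;*

(c) *with high probability, all but $3\beta B/2$ bins are good;*

(d) *with high probability, every sum of at most $\zeta N$ distinct codebook vectors, from slots with cells in $[-d,d]^3$, has squared norm at most $\zeta N(2r+3\Delta P)d$.*

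*Proof.* Condition on the clocks and offsets, which are independent of the path $x_t$.

(a) Given the stimulus, the true vectors are independent and have the form $c_s=\xi_s\bar x_{t_s}+Z_s^\perp$. Here $\xi_s$ is the maximum of $M$ standard normals, and $Z_s^\perp$ is an independent standard Gaussian vector orthogonal to $\bar x_{t_s}$. Complete $Z_s^\perp$ to a standard Gaussian vector $Z_s$, using an additional independent normal.

We have $E|\xi_s-b|=O(1)$, $N=o(d)$, and $|x_t|/\sqrt{dP}\to1$ in $L^1$. Together with $Nb^2\sim d\Delta P$, these give

$$\mathbf Y^*_k=\frac{\sqrt\Delta}{N}\sum_{s\in\text{epoch }k}x_{t_s}+\frac1{\sqrt N}\sum_{s\in\text{epoch }k}Z_s+o_P(\sqrt d).$$

By Lemma 1 and mean-square continuity, the first term is $\Delta^{-1/2}\int_{\text{epoch }k}x_t\,dt+o_P(\sqrt d)$. The epoch contains $N_k=N(1+o_P(1))$ slots. Define

$$\mathbf Y_k=\Delta^{-1/2}\int_{\text{epoch }k}x_t\,dt+N_k^{-1/2}\sum_{s\in\text{epoch }k}Z_s ,$$

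using fresh Gaussian noise if $N_k=0$. The noise terms are exactly standard Gaussian, independent over $k$ and independent of the stimulus, as required.

(b) Suppose $2\rho_1<P$. For a true slot $s$ of epoch $k$, the vector $\mathbf F_k$ does not depend on the codebook of $s$. Hence

$$c_s\cdot\mathbf F_k/|\mathbf F_k|=b\cos(x_{t_s},\mathbf F_k)+O_P(1).$$

By (a) and the law of large numbers, the cosine differs by $o_P(1)$, uniformly in $t_s$, from $E[h\cdot F]/\sqrt{PE|F|^2}$, with $h$ and $F$ evaluated as in (2). This ratio is at least $\sqrt{1-E|h-F|^2/P}$, which exceeds $\gamma$ by a fixed margin. Each slot is therefore implausible with probability $o(1)$, and Markov's inequality applies.

(c) It suffices to show that a slot changes label during $[t_s,t_s+(R+1)\tau]$ with probability $o(1)$. The $1/3$-Hölder constant of $h(X)$ on a bounded interval is square integrable. The Hölder constant of $x_t$ is thus $O_P(\sqrt d)$.

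Conditionally on this path, apply Dudley's bound, Gaussian concentration [4], and a union bound over the $M$ codebook vectors $c$. The largest change in any $c\cdot x_t$ during the interval is $O_P(b\tau^{1/3}\sqrt d)$.

On the other hand, $b$ times the gap between the two largest of $M$ standard normals converges to an exponential variable [14]. The winning margin at time $t_s$ is therefore of order $\sqrt d/b$. The claim follows because $b^2\tau^{1/3}\to0$.

(d) There are $M^{1+o(1)}$ such vectors, and hence at most $\exp(\zeta d\Delta P/2+o(d))$ such sums. Apply the bound $\Pr(\chi^2_{rd}>2rd+3t)\le e^{-t}$ [4] with $t=\zeta d\Delta P$. ∎

**The spikes**

Let $r_{i,u}$ be the spike count of neuron $i$ in bin $u$, and define $\kappa$ by $(1-2\kappa)\rho=\rho_2$. A word $w$ *passes* in bin $u$ if its log-likelihood ratio satisfies

$$\ell_u(w):=\sum_i\Big[r_{i,u}\log\frac{\lambda_i(w)}{\bar\lambda}-(\lambda_i(w)-\bar\lambda)\tau\Big]\ge(1-\kappa)nC\tau ,$$

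with $0\log0=0$.

**Lemma 3.** *Condition on the stimulus, offsets and codebooks.*

(a) *In a good bin, the true word passes with probability $1-o(1)$.*

(b) *Let $S$ be a set of good bins. Assign them words $w_u$, none of which is the true word of a bin in $S$, and none of which occurs more than $2R+1$ times. For large $d$, all these words pass with probability at most $\exp(-\rho_2d\tau|S|)$.*

*Proof.* (a) Given the rates, the statistic has mean $nC\tau$. Since $y\log^2y\le(y-1)^2$, its variance is at most $n\Gamma\tau\le8e\,nC\tau$. Chebyshev's inequality applies, because $nC\tau\ge\rho d\tau\to\infty$.

(b) Write $w_u^*$ for the true words. Averaging over the spikes gives

$$E\Big[e^{\sum_{u\in S}\ell_u(w_u)}\,\Big|\,\text{rates}\Big]=\prod_i\exp\Big(\frac{\tau}{\bar\lambda}\sum_{u\in S}(\lambda_i(w^*_u)-\bar\lambda)(\lambda_i(w_u)-\bar\lambda)\Big).$$

The rates of the distinct candidate words are independent of one another and of the true rates. Group equal words and apply Hoeffding's lemma. By (1), the expectation is at most

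$$\exp\big(n\Gamma^2\tau^2(2R+1)|S|/8\big)=\exp\big(o(1)\,nC\tau|S|\big).$$

Markov's inequality finishes the proof. ∎

Since $d\tau$ is of order $\log^2d$, part (b) and a union bound over pairs of bins show that the following holds with high probability:

$$\text{no good bin passes a different word that is true for another good bin.}\tag{6}$$

**The decoder**

The decoder *accepts* a pattern if:

1. its schedule is balanced;
2. at most $\beta N$ of its slots are implausible;
3. all but at most $2\beta B$ bins are local for the pattern and pass its word.

Call the bins satisfying the last condition *verified*. The decoder outputs the sums $\hat{\mathbf Y}_k$ of the first accepted pattern in a fixed ordering, or zero if there is none. By Lemmas 1–3, the true pattern is accepted with high probability. We must show that every accepted pattern is close to it near the end of the window. We work on the high-probability events established above.

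Given an accepted pattern, call a verified good bin *matched* if its word is the true word, and *mismatched* otherwise. Let $B\,\alpha(k,l]$ be the number of mismatched bins in epochs $k+1,\dots,l$. A slot is *pinned* if it appears in a matched bin, in which case it has its true label. Otherwise it is *free*.

A free slot of epochs $k+1,\dots,l$ can appear only in three kinds of bins: the mismatched bins of those epochs, the at most $4\beta B$ bins that are unverified or not good, and, by locality, the $R$ bins following epoch $l$. By (5), for large $d$,

$$\#\{\text{free slots of epochs }k+1,\dots,l\}\le N\big(\alpha(k,l]+6\beta\big).\tag{7}$$

The same bound holds for the true slots of those epochs that appear in no matched bin.

**Lemma 4.** *With high probability, every accepted pattern satisfies*

$$\alpha(k,K]\le c_1\big(\alpha(k-k_0,k]+\beta\big),\qquad k_0\le k<K .$$

*Proof.* Fix $k$, and write $\alpha_1=\alpha(k-k_0,k]$ and $\alpha_2=\alpha(k,K]$. Consider only slots of epochs after $k-k_0$. By locality, their labels determine the words of all verified bins after epoch $k$.

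Call a free slot *regular* if it belongs to an epoch after $k$ and is plausible. By (7), there are at most $N(\alpha_2+6\beta)$ regular slots and at most $N(\alpha_1+7\beta)$ other free slots.

The *skeleton* of the pattern consists of its schedule, its set of mismatched bins, and the classification of its slots as pinned, regular or other. There are $e^{O(B\log d)}=e^{o(d)}$ skeletons.

Fix a skeleton satisfying these bounds, and condition on the stimulus and offsets. The label of a pinned slot is then a function of that slot's codebook. Fix labels for the free slots and reveal the codebooks epoch by epoch. Each $\mathbf F_l$, $l>k$, depends only on codebooks revealed before epoch $l$. So each regular slot is plausible with conditional probability at most $M^{-\gamma^2}$, independently within its epoch. The expected number of labelings in which all regular slots are plausible is therefore at most

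$$\exp\Big(d\Delta\big[\rho_1(\alpha_2+6\beta)+\tfrac P2(\alpha_1+7\beta)\big]+o(d)\Big).$$

By (6), we need only consider labelings whose mismatched words are not the true word of any good bin. For each of these, Lemma 3(b) bounds the probability of passing in all mismatched bins after epoch $k$ by $\exp(-d\Delta\rho_2\alpha_2)$.

If $\alpha_2>c_1(\alpha_1+\beta)$, the product of the two bounds is at most $\exp(-d\Delta P\beta/2+o(d))$. Sum over skeletons and over $k$. ∎

*Completion of the proof of Theorem 1.* Lemma 4 with $k=k_0$ gives $\alpha(0,K]\le c_2$. Among the first $K-L$ epochs, some run of $k_0$ consecutive epochs must therefore have

$$\alpha\le c_2/\lfloor(K-L)/k_0\rfloor .$$

Applying Lemma 4 again at the end of this run, and using (4), gives $\alpha(K-L,K]+7\beta\le\zeta$.

A pinned slot has the same label in the accepted and true patterns. It also belongs to the same epoch in both, apart from $O(1)$ slots within $R$ bins of an epoch boundary. By (7), for each of the last $L$ epochs, $\sqrt N(\hat{\mathbf Y}_k-\mathbf Y^*_k)$ is thus a difference of two sums of at most $\zeta N$ distinct codebook vectors. Lemma 2(a) and (d) now give (3). ∎

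**Example: linear state-space models**

Let $f(x)=Ax$ and $Q=\sigma\sigma^T$, with $A$ stable and $(A,\sigma)$ controllable. We call this the *linear model*. Write $\mathcal H_t$ for the spike history up to time $t$, and define the *tracking error* by

$$\liminf_{T\to\infty}\frac1{Td}\int_0^TE\big|\theta_t-E[\theta_t\mid\mathcal H_t]\big|^2dt .$$

The relevant sequential distortion-rate function [12, 23, 24] is

$$D(\rho)=\inf\Big\{\operatorname{tr}\Sigma:\ \Sigma\succ0,\ \ A\Sigma+\Sigma A^T+Q\succeq0,\ \ \operatorname{tr}A+\tfrac12\operatorname{tr}(Q\Sigma^{-1})\le\rho\Big\}.\tag{8}$$

For a feasible $\Sigma$, put

$$J=\Sigma^{-1}(A\Sigma+\Sigma A^T+Q)\Sigma^{-1},\qquad h(x)=J^{1/2}x .$$

Then $\Sigma$ is the unique positive semidefinite solution of the Riccati equation $A\Sigma+\Sigma A^T+Q=\Sigma J\Sigma$. It is therefore the Kalman–Bucy error covariance of this channel, and

$$I_h=\tfrac12\operatorname{tr}(J\Sigma)=\operatorname{tr}A+\tfrac12\operatorname{tr}(Q\Sigma^{-1}).$$

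The function $D$ is finite and convex on $[0,\infty)$. It is positive, since $\operatorname{tr}(Q\Sigma^{-1})\ge\operatorname{tr}Q/\operatorname{tr}\Sigma$. Taking $J$ to be a large multiple of the identity shows that it tends to zero. Hence it is strictly decreasing, and continuous for $\rho>0$.

**Theorem 2.** *In the linear model, fix $\rho,\eta>0$. For all sufficiently large $d$, whenever $nC\ge\rho d$, some static population has tracking error at most $D(\rho)+\eta$.*

*Proof.* Choose a feasible $\Sigma$ with rate strictly below $\rho$ and $\operatorname{tr}\Sigma<D(\rho)+\eta/2$. If $J=0$, the zero estimate suffices. Otherwise, approximate the Kalman–Bucy estimate in $L^2$ by a bounded continuous function of the past of $U$, and apply this function to each $\hat U^j$ from Theorem 1. The law of $X_0^j$ is fixed, so the squared errors are uniformly integrable. The risk therefore converges to that of the approximating function as the emulation error tends to zero. ∎

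For scalar Ornstein–Uhlenbeck features with unit variance and correlation time $t_c$, eq. (8) becomes

$$D(\rho)=\frac1{1+\rho t_c}.$$

Error $D$ thus needs capacity $JD/2=(1-D)/(t_cD)$ per feature. A weakly tuned linear population achieving the same error has mean-square modulation $\sum_i\operatorname{Var}(\lambda_i)/(2\bar\lambda)=J/2$ per feature. At equal modulation per neuron, it needs $1/D$ times as many neurons.

## Limits on coding: non-Poisson effects

We now allow arbitrary history dependence. A *network* is any family of $n$ spike trains, without simultaneous spikes, such that:

- its conditional intensities $\lambda_i(t)$, given the stimulus path and the past spikes, lie in $[\lambda_-,\lambda_+]$;
- given the stimulus up to time $t$, the history $\mathcal H_t$ is independent of the future stimulus.

This includes temporal filters, time-varying tuning, and coupling of any strength that respects the rate bounds.

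Put $\hat\lambda_i(t)=E[\lambda_i(t)\mid\mathcal H_{t-}]$. The information formula for point processes [6, 13, 15], together with $0\le\psi\le C$, gives

$$I(\theta;\mathcal H_t\mid\mathcal H_s)=\sum_i\int_s^tE\big[\psi(\lambda_i(u))-\psi(\hat\lambda_i(u))\big]du\le nC(t-s).\tag{9}$$

**Theorem 3.**

(a) *Suppose that $I(X_0;X_{t_0})<\infty$ for some $t_0>0$, and let $\rho<I_h$. Then the emulation error is bounded away from zero over all $d$, all networks with $nC\le\rho d$, and all decoders.*

(b) *In the linear model, every network has tracking error at least $D(nC/d)$.*

*Proof.* (a) Split the spike history at time $-T-t_0$. The Markov property and (9) give

$$I(\theta_{[-T,0]};\mathcal H_0)\le d\,I(X_0;X_{t_0})+nC(T+t_0).\tag{10}$$

Since the features are independent, the left side is at least $\sum_jI(X^j_{[-T,0]};\hat U^j)$. Mutual information is convex in the channel and lower semicontinuous under weak convergence. If the emulation error tended to zero along a sequence of networks, we would therefore obtain

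$$I(X_{[-T,0]};U_{[-T,0]})\le I(X_0;X_{t_0})+\rho(T+t_0).$$

By Duncan's theorem the left side is at least $TI_h$. Letting $T\to\infty$ contradicts $\rho<I_h$.

(b) Let $\Sigma_t$ be the filtering error covariance, averaged over features. Let $H_t=H(\theta_t\mid\mathcal H_t)/d$, where $H$ denotes differential entropy. By (10), shifted in time and with $T=0$, the function $H_t$ is bounded.

Over a step of length $\Delta$, a feature is multiplied by $a=e^{A\Delta}$ and receives independent Gaussian noise of covariance $Q_\Delta\succ0$. We have

$$H(\theta_{t+\Delta}\mid\mathcal H_t)-H(\theta_t\mid\mathcal H_t)=H(\theta_{t+\Delta}\mid\theta_t)-H(\theta_t\mid\theta_{t+\Delta},\mathcal H_t).$$

If a feature has error covariance $\Sigma$, a linear correction using its next value reduces this to $(\Sigma^{-1}+a^TQ_\Delta^{-1}a)^{-1}$. This matrix is a minimum of affine functions of $\Sigma$, so it is concave in $\Sigma$. By the Gaussian maximum-entropy bound and Jensen's inequality, the right side above is at least $d\,g(\Sigma_t)$, where

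$$g(\Sigma)=\tfrac12\log\det(a\Sigma a^T+Q_\Delta)-\tfrac12\log\det\Sigma$$

is convex. Using (9), and the fact that further spikes can only reduce the error covariance,

$$g(\Sigma_t)+H_t-H_{t+\Delta}\le nC\Delta/d,\qquad\Sigma_{t+\Delta}\preceq a\Sigma_ta^T+Q_\Delta .$$

Average over $t\in[0,T]$, and let $\Sigma$ be a subsequential limit of the averaged covariances whose trace is the tracking error. The entropy terms telescope. Thus $\Sigma\succ0$, and for every $\Delta>0$,

$$g(\Sigma)\le nC\Delta/d,\qquad\Sigma\preceq a\Sigma a^T+Q_\Delta .$$

Expanding to first order in $\Delta$ gives the constraints in (8). ∎

To summarize, in the linear model with $d\to\infty$ and $nC/d\to\rho>0$, the best tracking errors of static populations and of arbitrary networks both converge to $D(\rho)$. The limit $d\to\infty$ cannot be dropped, even in the intermediate regime.

**Theorem 4.** *In the linear model, fix $d$ and $\rho>0$. The infimum of the tracking error over all $n$, $\lambda_\pm$ and static populations with $nC\le\rho d$ is strictly greater than $D(\rho)$.*

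*Proof.* Suppose the errors of a sequence of static populations tend to $D(\rho)$. Put $\Psi=\sum_iE\psi(\hat\lambda_i(0))$. By stationarity, (9) holds with $nC-\Psi$ in place of $nC$, so the proof of Theorem 3(b) bounds the error below by $D(\rho-\Psi/d)$. Since $D$ is strictly decreasing, $\Psi\to0$.

Fix $T$. Let $E_0$ denote expectation over independent Poisson trains of rate $\bar\lambda$ on $(0,T]$, and let $\mathcal L(\theta)$ be the likelihood ratio with respect to them. Write $\langle\cdot\rangle$ for the average over independent paths $\theta,\theta'$ drawn from the posterior given $\mathcal H_0$.

The mean relative entropy $E\,E_0[\langle\mathcal L\rangle\log\langle\mathcal L\rangle]$ equals $\Psi T$, which tends to zero. Moreover, $E_0\mathcal L^3\le e^{(e+2)n\Gamma T}$ is bounded, by (1). Pinsker's inequality and interpolation therefore give $\langle\mathcal L\rangle\to1$ in $L^2$. Now

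$$E_0[\mathcal L(\theta)\mathcal L(\theta')]=e^S,\qquad S=\frac1{\bar\lambda}\int_0^T\sum_i(\lambda_i(\theta_t)-\bar\lambda)(\lambda_i(\theta'_t)-\bar\lambda)\,dt ,$$

so $E\langle e^S\rangle\to1$. Since $S$ is an inner product of independent, identically distributed vectors, all its moments are nonnegative. Hence $E\langle S^2\rangle\to0$. As $S$ is uniformly bounded, $e^S-1\to0$ in $L^2$.

With $\tilde\theta_T=\theta_T-\langle\theta_T\rangle$, it follows that

$$E\big|E[\theta_T\mid\mathcal H_T]-E[\theta_T\mid\mathcal H_0]\big|=E\,E_0\big|\langle\tilde\theta_T\mathcal L\rangle\big|\le\Big(E\big\langle\tilde\theta_T\cdot\tilde\theta'_T\,(e^S-1)\big\rangle\Big)^{1/2}\to0 .$$

Bounded fourth moments give convergence in $L^2$ as well. The filtering error and the error of predicting $T$ units ahead thus have the same limit, so $D(\rho)\ge\operatorname{tr}Q_T$. As $T\to\infty$, $Q_T$ tends to the stationary covariance, which is feasible in (8) at rate zero. This gives $D(\rho)\ge D(0)$, a contradiction. ∎

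Two comments are in order. First, the Poisson equivalence of [19] keeps the tuning and assumes weak coupling. The equivalence found here allows arbitrary coupling and concerns decoding error, but it requires new tuning curves and many independent Gauss–Markov features. Second, for nonlinear diffusions satisfying the condition in Theorem 3(a), we have identified the exact cost of emulating a given channel. We have not shown that such channels minimize tracking error, so recurrence may still help for non-Gaussian stimuli.

Several questions remain. Our tuning curves are discontinuous functions of the entire state, the decoder searches exhaustively, and the proof gives no useful estimate of $d_0$. It would be valuable to know how quickly the gap in Theorem 4 closes, and how nearly smooth tuning curves with an efficient decoder can approach the same limit.
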